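# How Much Does Depth Matter? An Exact Depth–Communication Tradeoff for Linear Attention on Isotropic Gaussian Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear attention transformer learns about its context through a limited number of pooled statistics. Raj and Reddy showed that, for a Gaussian prior and an infinitely long context, spreading these statistics over many layers gains nothing. We determine exactly what depth gains when the context length is proportional to the dimension. We consider noisy linear regression in $K\to\infty$ dimensions, with isotropic Gaussian inputs and prior and $N\sim\delta K$ examples, $\delta>1$. Each of $L$ layers pools $d=o(K^2)$ arbitrary, adaptively chosen quadratic statistics of the tokens, at infinite precision. The optimal loss solves a scalar moving-average equation, and a cyclic sweep over the coordinates attains it. With one scalar per layer, a deep model strictly beats every one-layer model at each budget proportional to $K$. For fixed $L$, a model with $L+1$ layers of $K$ statistics beats every model with $L$ layers of $o(K^2)$ statistics, and this quadratic threshold is sharp. The lower bound comes from integrating by parts over all contexts that give the same measurements.

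## I. Introduction

In-context linear regression is a standard setting for asking what the layers of a transformer compute [2–4]. Raj and Reddy [1] proposed comparing deep and shallow models at a fixed communication budget. Each of $L$ layers pools $d$ scalars from the context, and may use the earlier scalars to decide what to pool. The total budget is $M=dL$.

For Gaussian priors, they found that one layer with $M$ scalars is optimal. For a tree-structured prior, they found that depth helps by routing measurements toward the relevant branch. They also wrote a Bellman equation for the optimal strategy, which is intractable in general.

Their calculation takes the context length $N$ to infinity at fixed dimension $K$. Every measurement of the regression vector then has the same noise level. When $N$ is comparable to $K$, the unexplained part of the regression vector contributes to the noise, so earlier layers can make later measurements cleaner. Wide layers also have a new option: they can measure the empirical covariance and try to correct for it. **What is the smallest loss that $L$ layers of $d$ scalars can reach in this regime?**

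We answer this question for the isotropic Gaussian prior when $N/K\to\delta>1$. Our lower bound covers all adaptive quadratic statistics, including those of the communication-constrained architecture in [1].

### A. Related Work

*Depth in in-context regression.* Linear attention layers can implement gradient steps [3,4]. Bordelon, Letey and Pehlevan [5] showed that depth helps on isotropic data when $N/K$ is finite. They solve a reduced model that performs gradient descent with a tuned step size. That qualitative observation is theirs. We optimize over all strategies with quadratic statistics and compare them at equal communication. The fact that adaptivity does not help for direct linear measurements of a Gaussian vector goes back to Wasilkowski and Woźniakowski [6].

*Optimal first-order methods.* The closest results are those of Celentano, Montanari and Wu [7] and Montanari and Wu [8]. They prove that Bayesian approximate message passing (AMP) [9–11] is optimal among first-order methods with a fixed number of matrix–vector products. For $d\ge K$, our optimal loss equals theirs. They allow more general priors and token-wise nonlinearities. Their bounds do not cover $o(K^2)$ arbitrary measurements per round, or a number of rounds proportional to $K$. AMP with sequential or partial updates has also been studied [12,13], and our upper bound uses an algorithm of that kind. Our main contribution is the matching lower bound.

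*Query lower bounds.* Lower bounds for solving linear systems from matrix–vector products appear in [14,15]. The argument of [14] uses the fact that such products leave a Wishart Schur complement, which fails for general linear measurements. For general measurements, Kacham and Woodruff [16] prove that recovering a low-rank $K\times K$ matrix in Gaussian noise takes $\Omega(\log(K^2/d)/\log\log K)$ rounds. We obtain the exact limiting loss for measurements of a regression Gram matrix.

### B. Summary of Contributions

All results concern the isotropic Gaussian model with fixed positive noise, $N/K\to\delta>1$ and quadratic statistics.

- **An exact tradeoff.** We find the limiting optimal loss for interaction dimensions from $d=1$ to $d=o(K^2)$ (Theorem 1).
- **An advantage of depth without hierarchy.** At every budget proportional to $K$, one scalar per layer is strictly better than a single layer (Corollary 2).
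- **A quadratic price for one layer.** Starting from a fixed number of layers with $d=K$, removing one layer cannot be offset by any $d=o(K^2)$. The threshold $K^2$ is sharp (Corollary 3).

## II. In-context regression under a communication budget

**Task.** The context consists of $N$ tokens $z_i=(x_i,y_i)$, generated from independent variables as
$$
y_i=\theta^\top x_i+\eta_i,\qquad x_i\sim\mathcal N(0,I_K),\quad \eta_i\sim\mathcal N(0,\sigma^2),\quad \theta\sim\mathcal N(0,I_K/K).
$$
Throughout, $\sigma>0$ is fixed and $K\to\infty$ with $N/K\to\delta\in(1,\infty)$. Write
$$
S=\frac1N\sum_{i=1}^N z_iz_i^\top .
$$

**Strategies.** An *$(L,d)$ strategy* has $L$ layers. Layer $\ell$ chooses $d$ symmetric matrices $H$ and, for each, receives the exact value
$$
\frac1N\sum_i z_i^\top Hz_i=\langle H,S\rangle .
$$
The values from the first $\ell$ layers form the function vector $\Phi_\ell$. The matrices of layer $\ell$ are arbitrary measurable functions of $\Phi_{\ell-1}$. On a fresh query $x$, the strategy outputs an arbitrary measurable prediction $\hat y(x,\Phi_L)$. Define
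$$
\mathcal L^\star(L,d)=\inf\ \mathbb E\big(\theta^\top x-\hat y(x,\Phi_L)\big)^2 ,
$$
where the infimum is over all $(L,d)$ strategies. This is the value of the Bellman problem in [1] for quadratic embeddings. Randomization does not lower it, since one can fix the best random seed.

**Relation to transformers.** A head in the communication-constrained architecture of [1] pools the product of a value and a key, both linear in $z_i$. Its feedforward blocks compute the keys from earlier pooled values. That architecture is therefore an $(L,d)$ strategy for every choice of weights and every size of feedforward block. Following [1], we call the case $d=1$, $L=M$ Model A and the case $d=M$, $L=1$ Model B.

Standard linear attention without biases, normalization or token-wise MLPs is also covered. Its tokens remain linear images of the $z_i$, under maps determined by earlier pooled values. A head with key and value dimensions $d_K,d_V$ uses $d_Kd_V$ statistics.

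## III. The role of depth at finite context length

Define
$$
F(e)=\frac{\sigma^2+e}{\delta+\sigma^2+e}.
$$
This is the fraction of the prior variance of one coordinate that remains after it is observed with noise variance $(\sigma^2+e)/N$. The term $e$ represents interference from the part of $\theta$ that is still unknown.

For $\gamma\in(0,1]$ let $\lfloor s\rfloor_\gamma=\gamma\lfloor s/\gamma\rfloor$, and let $\lfloor s\rfloor_0=s$. For $t\ge0$, define $E_\gamma(t)$ by
$$
E_\gamma(t)=(1-t)_++\int_{(t-1)_+}^{t}F\big(E_\gamma(\lfloor s\rfloor_\gamma)\big)\,ds. \tag{1}
$$
The nonnegative solution is unique and nonincreasing (Appendix A.1).

**Theorem 1.** *In the model of Section II, let $L$ and $d$ depend on $K$, with $d=o(K^2)$. Suppose that*
$$
\min(d/K,1)\to\gamma\in[0,1],\qquad L\min(d/K,1)\to t\in(0,\infty).
$$
*Then $\mathcal L^\star(L,d)\to E_\gamma(t)$.*

Equation (1) has a simple reading. Label each statistic with the number $F(e)$, where $e$ is the loss at the start of its layer. The optimal loss is the average of the last $K$ labels. If fewer than $K$ statistics have been pooled, the missing labels count as $1$.

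As $t\to\infty$, $E_\gamma(t)$ decreases to the positive fixed point of $F$. This is the limiting Bayes risk with access to the whole context [17].

### A. One scalar per layer

**Corollary 2.** *In the same model, let $M/K\to t\in(0,\infty)$. The optimal loss of Model B converges to*
$$
1-\frac{\delta\min(t,1)}{\delta+\sigma^2+1}. \tag{2}
$$
*The optimal loss of Model A converges to $E_0(t)$, which is strictly smaller. For $t\le1$,*
$$
E_0(t)=\sqrt{(\delta+\sigma^2+1)^2-2\delta t}-\delta-\sigma^2. \tag{3}
$$

*Proof.* Both limits are cases of Theorem 1. On $[0,1]$, Eq. (1) gives $E_0'=-\delta/(\delta+\sigma^2+E_0)$ with $E_0(0)=1$, whose solution is (3). This function is strictly concave, and (2) is its tangent at $0$. For $t>1$, (2) is constant and $E_0$ is nonincreasing. ∎

For example, take $\delta=2$ and $M=K$. As $\sigma\to0$, the limiting optimal loss tends to $1/3$ with one layer, $7/24\approx0.292$ with two equal layers, and $\sqrt5-2\approx0.236$ with one scalar per layer.

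The conclusion of [1] is recovered by letting $\delta\to\infty$ with $\sigma^2/\delta$ fixed. Then $F$ becomes constant, and (1) no longer depends on $\gamma$.

### B. Wide layers

**Corollary 3.** *In the same model, fix $L\ge1$ and let $F^{\circ L}$ be the $L$-fold iterate of $F$.*

1. *If $K\le d=o(K^2)$, then $\mathcal L^\star(L,d)\to F^{\circ L}(1)$. This limit is strictly decreasing in $L$.*
2. *If $d\ge cK^2$ for some constant $c>0$, then $\limsup\mathcal L^\star(L,d)<F^{\circ L}(1)$.*

Part 1 is the case $\gamma=1$ of Theorem 1. Strictness holds because $F$ is strictly increasing and $F(1)<1$. Part 2 is proved in Section IV A.

Thus $L$ layers need order $K^2$ statistics to match $L+1$ layers with order $K$ statistics. No larger gap is possible, since one layer with $(K+1)(K+2)/2$ statistics reads all of $S$.

The gap in loss is also unbounded over the choice of parameters. As $\sigma\to0$, $F^{\circ L}(1)$ tends to $1/(1+\delta+\dots+\delta^L)$. The best loss of a subquadratic one-layer model tends to $1/(1+\delta)$.

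## IV. Optimal inference in deep linear attention

### A. A cyclic sweep attains the bound

Fix $\gamma\in(0,1]$ and $L$, and put $\epsilon_\ell=E_\gamma(\ell\gamma)$. Layer $\ell+1$ refreshes the window of coordinates
$$
I_\ell=\{i:\ i/K\in(\ell\gamma,(\ell+1)\gamma]\bmod 1\}.
$$
Start from $\hat\theta_0=0$ and define
$$
\hat\theta_\ell=\sum_{j<\ell}D_{\ell j}Y_j,\qquad
k_\ell=(-\hat\theta_\ell,1)+\sum_{j<\ell}\frac{\operatorname{Tr}D_{\ell j}}{N}\,k_j,\qquad
Y_\ell=\hat\theta_\ell+(Sk_\ell)_{1:K}. \tag{4}
$$
Here $D_{\ell j}$ is diagonal. Its $i$th entry is $1-F(\epsilon_j)$ if $I_j$ is the last of $I_0,\dots,I_{\ell-1}$ to contain $i$, and is zero otherwise.

Only the entries of $Y_\ell$ in $I_\ell$ are ever used. Each costs one head, whose value is a fixed coordinate of $z$ and whose key is $k_\ell^\top z$.

Let $X$ and $Z$ have rows $x_i$ and $z_i$, and put $r_\ell=Zk_\ell$. Then (4) is the AMP iteration
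$$
r_\ell=y-X\hat\theta_\ell+\sum_{j<\ell}\frac{\operatorname{Tr}D_{\ell j}}N\,r_j,\qquad Y_\ell=\hat\theta_\ell+X^\top r_\ell/N .
$$
We use the following linear case of state evolution [10,11]. Dependence on earlier iterates is covered by stacking them in the vector-valued theorem of [11]; see [8, Remark 4.1].

> **State evolution.** Partition the coordinates into finitely many classes with positive limiting proportions. Suppose the diagonal entries of each $D_{\ell j}$ depend only on the class. Then, for each fixed $\ell$, $|\theta-\hat\theta_\ell|^2$ converges in probability to a constant $m_\ell$. On each class, the empirical law of $\sqrt K(\theta_i,Y_{\ell,i})$ converges in probability, together with its second moments, to the law of $\big(g,\ g+\sqrt{(\sigma^2+m_\ell)/\delta}\,g'\big)$. Here $g,g'$ are independent standard Gaussians.

Suppose that $m_j=\epsilon_j$ for all $j<\ell$. Coordinates last refreshed from $Y_j$ then have average squared error $(F(\epsilon_j)+o_P(1))/K$. Untouched coordinates have average squared error $(1+o_P(1))/K$. Summing over the coordinates gives the right side of (1) at $t=\ell\gamma$. Hence $m_\ell=\epsilon_\ell$, by induction.

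Project $\hat\theta_L$ onto the ball of radius $2$. This does not increase the error when $|\theta|\le2$, and it makes the squared error uniformly integrable. The expected loss is therefore at most $\epsilon_L+o(1)$.

*Upper bound in Theorem 1.* If $\gamma>0$, then $L$ is eventually constant. The sweep with any parameter $\gamma'<\gamma$ fits in the budget for large $K$. Let $\gamma'\uparrow\gamma$ and use the continuity of $\gamma'\mapsto E_{\gamma'}(L\gamma')$.

If $\gamma=0$, fix an integer $m>t$. Group the layers into $m$ blocks of $\lfloor L/m\rfloor$ layers, and use each block as a single layer. This gives $\limsup\mathcal L^\star\le E_{t/m}(t)$, which tends to $E_0(t)$ by Appendix A.1. ∎

*Proof of Corollary 3, part 2.* For a small constant $c'>0$, the first layer has room to read $\lfloor c'K\rfloor$ full rows of $S$ in addition to its $K$ sweep statistics. Run the sweep with $\gamma=1$. The decoder can then refresh those $\lfloor c'K\rfloor$ coordinates once more without communication. By state evolution, the loss is at most $(1-c')F^{\circ L}(1)+c'F^{\circ(L+1)}(1)+o(1)$. ∎

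### B. Why no strategy does better

We outline the lower bound here and prove it in Appendix A.

Given $\Phi_\ell$, the pair $(\theta,S)$ has its original density restricted to an affine space, however adaptive the measurements were. We call this space the *fiber*. If we can move $\theta$ along the fiber at a small cost in probability, then $\theta$ remains uncertain. This is the principle behind the van Trees inequality [18].

For each earlier time $j$ we construct a vector $u_j$. We move $\theta$ in a direction $h$ and simultaneously move $S$ in the direction $-(hu_j^\top+u_jh^\top)/\sigma^2$. For most $h$, the first $j+1$ layers barely detect this move. Its cost corresponds to a remaining variance $F(e_j)/K$, where $e_j$ is the error left at time $j$.

Each later statistic imposes only one linear constraint on $h$. So at time $\ell$, about $K-(\ell-1-j)d$ directions still have at least that variance. Combining these counts over $j$ gives (1).

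## V. Discussion

Depth has a use that needs no structure in the prior. The optimal sweep fixes in advance which coordinates it will measure. Only its keys adapt, and they subtract the part of each label that is already explained. This mechanism disappears in the long-context limit of [1], where it leaves routing as the source of depth's advantage.

Theorem 1 also gives a benchmark for trained models. On this task, no enlargement of the feedforward blocks in the communication-constrained architecture of [1] can bring the limiting loss below (1).

The theorem is asymptotic and concerns the best strategy. It does not say that training finds the sweep, or that a feedforward block of a given size implements it. The proof uses $\delta>1$ and $\sigma>0$ to keep $S$ well conditioned. It does not cover softmax attention or embeddings that are not quadratic in the token. For anisotropic priors, one must also decide which coordinates to refresh most often, and we leave that problem open.

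## Appendix A: Theoretical Details

### 1. The moving-average equation

On $[0,\infty)$, $F$ is increasing and $1$-Lipschitz, with values in $(0,1)$. For $\gamma>0$, Eq. (1) is an explicit recursion, and $E_\gamma(L\gamma)$ is continuous in $\gamma$ by induction on $L$. For $\gamma=0$, Picard iteration gives a unique solution.

Extend the integrand in (1) by the value $1$ for $s<0$. Then $E_\gamma(t)$ is its average over $[t-1,t]$, so $E_\gamma$ is $1$-Lipschitz.

For $\gamma>0$, suppose the integrand is nonincreasing on $(-\infty,\ell\gamma)$. Then $E_\gamma$ is nonincreasing on $[0,\ell\gamma]$, so the integrand is nonincreasing on $(-\infty,(\ell+1)\gamma)$. By induction, $E_\gamma$ is nonincreasing. Finally,
$$
|E_\gamma-E_0|(t)\le\gamma+\int_0^t|E_\gamma-E_0|(s)\,ds .
$$
Grönwall's inequality gives $|E_\gamma(t)-E_0(t)|\le\gamma\exp(t)$. In particular, $E_0$ is nonincreasing.

### 2. The conditional density

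Fix a sequence of strategies satisfying the hypotheses of Theorem 1. These imply $M=dL=o(K^2)$. Set
$$
\varepsilon=\frac{\sqrt{M+K}}K\to0,\qquad \rho=\frac1{\log(1/\varepsilon)},\qquad \nu=\varepsilon^{1/4},\qquad r_*=\lceil\varepsilon^{-1/8}\rceil .
$$
We take $K$ large throughout. Times $\ell$ are deterministic and may depend on $K$. Each statement involves only a bounded number of them.

**Notation.** View $\mathbb R^K$ as the first $K$ coordinates of $\mathbb R^{K+1}$. Put $v=(\theta,-1)$ and $x\vee y=xy^\top+yx^\top$. The norm $\|\cdot\|$ is the Frobenius norm.

Let $\mathcal H_\ell$ be the span of the matrices chosen in the first $\ell$ layers, with $\mathcal H_0=0$ and $\mathcal H_{L+1}=\mathcal H_L$. Let $P_\ell$ be the orthogonal projection onto $\mathcal H_\ell$. Note that $\Phi_\ell$ determines $\mathcal H_{\ell+1}$.

**Densities.** Given $\theta$, a token has precision matrix $\Sigma^{-1}=\operatorname{diag}(I_K,0)+vv^\top/\sigma^2$, and $\det\Sigma=\sigma^2$. So $S$ has the Wishart density
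$$
p_\theta(S)\propto(\det S)^{n/2}\exp\!\big(-\tfrac N2\langle\Sigma^{-1},S\rangle\big)\mathbf 1_{S\succ0},\qquad n=N-K-2,
$$
with a normalization independent of $\theta$. Its negative logarithmic gradient is $\frac N2G$, where
$$
G=\Sigma^{-1}-\tfrac nNS^{-1}.
$$

For the analysis we add weak side observations, in the spirit of [19]:
$$
\theta^{(r)}=\theta+g_r/\sqrt{\nu K},\qquad r=1,\dots,r_* .
$$
The $g_r$ are independent standard Gaussian vectors, and the strategy does not see these observations. An object is *known at time $\ell$* if it is a measurable function of $\Phi_\ell$ and the side observations.

Apply Gram–Schmidt to the chosen matrices in order, discarding dependent ones. Each resulting unit matrix is determined by the coordinates of $S$ along its predecessors. Repeated use of Fubini's theorem therefore decomposes Lebesgue measure on symmetric matrices into Lebesgue measures on the level sets of $\Phi_\ell$. These level sets are translates of $\mathcal H_\ell^\perp$.

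Given what is known at time $\ell$, the pair $(\theta,S)$ thus lies in an affine *fiber* with tangent space $\mathbb R^K\times\mathcal H_\ell^\perp$. Its density there is proportional to $\exp(-\mathcal A)$, where
$$
\mathcal A=\frac K2|\theta|^2-\log p_\theta(S)+\frac{\nu K}2\sum_r|\theta-\theta^{(r)}|^2 . \tag{5}
$$
The last term has gradient of norm $O_P(K\sqrt{\nu r_*})=o_P(K)$ and Hessian of operator norm $\nu r_*K\le K$.

**Moments.** Let $\Lambda=2+|\theta|+\|S\|_{\rm op}+\|S^{-1}\|_{\rm op}$. We have $S=\Sigma^{1/2}\Gamma^\top\Gamma\Sigma^{1/2}/N$ for a standard Gaussian $N\times(K+1)$ matrix $\Gamma$, and $\|\Sigma^{\pm1}\|_{\rm op}\le C(1+|\theta|^2)$. For $s\ge1$, the standard bounds [20] and [21, Prop. 10.4] give
$$
\mathbb P\big(\|\Gamma\|_{\rm op}\ge2\sqrt N+s\big)\le\exp(-s^2/2),\qquad
\mathbb P\Big(\|\Gamma^\dagger\|_{\rm op}\ge\frac{3s\sqrt N}{N-K}\Big)\le s^{-(N-K-1)} .
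$$
Hence every fixed moment of $\Lambda$ is bounded for large $K$. Moreover, $S\succeq s_0I$ with probability tending to one, for a constant $s_0>0$.

Call a quantity *tame* if its norm is at most $(\Lambda/\rho)^p$ for a constant $p$. For linear and multilinear maps we use the operator norm here. A *tame map* on the fiber is a smooth map whose values and first two derivatives are tame wherever $S\succ0$. Note that $\varepsilon^c(\Lambda/\rho)^p=o_P(1)$ for all $c,p>0$.

### 3. Two consequences of the density

The first lemma controls moves along the fiber. It is a conditional form of Gaussian and Wishart integration by parts [22].

**Lemma 4.** *Let $\zeta$ be a tame vector field tangent to the fiber, whose derivative $D\zeta$ has rank $O(K)$. Then*
$$
\nabla\mathcal A\cdot\zeta-\operatorname{div}\zeta=o_P(K).
$$

*Proof.* Write $\mathsf s(\zeta)$ for the left side. Integration by parts on the fiber gives $\mathbb E[\mathsf s(\zeta)\phi]=\mathbb E[\zeta\cdot\nabla\phi]$. There are no boundary terms in the uses below. Indeed, the factor $(\det S)^{n/2}$ makes the relevant fields extend by zero to $C^1$ fields on the whole affine space. They and their divergences are integrable, by the moment bounds on $\Lambda$.

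Direct differentiation gives
$$
\zeta\cdot\nabla\mathsf s(\zeta)=\nabla^2\mathcal A(\zeta,\zeta)+\operatorname{Tr}\big[(D\zeta)^2\big]+\mathsf s\big((D\zeta)\zeta\big).
$$
The last term has mean zero. Taking $\phi=\mathsf s(\zeta)$, we obtain
$$
\mathbb E\,\mathsf s(\zeta)^2=\mathbb E\Big[\nabla^2\mathcal A(\zeta,\zeta)+\operatorname{Tr}\big[(D\zeta)^2\big]\Big].
$$
By (5), $\|\nabla^2\mathcal A\|_{\rm op}\le CK\Lambda^2$. With the rank bound, the right side is $O(K\rho^{-p})$ for some $p$. This is $o(K^2)$, because $1/\rho\le\log K$. ∎

The second lemma controls the error made when a move is projected onto the fiber. It needs no independence assumption.

**Lemma 5.** *Let $P=P_\ell$. If random vectors $x,y$ have norms $O_P(1)$ and $\|P(x\vee y)\|=o_P(1)$, then $x^\top(PG)y=o_P(1)$.*

*Proof.* Fix a symmetric matrix $\Delta$. On each level set of $\Phi_\ell$, the projection $P$ is constant, and translation by $P^\perp\Delta$ preserves Lebesgue measure. Therefore
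$$
\mathbb E\Big[\frac{p_\theta(S+P\Delta)}{p_\theta(S)}\,\Big|\,\theta\Big]\le\int p_\theta(S+P\Delta)\,dS=\int p_\theta(S+\Delta)\,dS=1. \tag{6}
$$

Fix $b>0$ and $\alpha\in(0,1/4]$. Take an $\alpha$-net $\mathcal N$ of the unit ball with $|\mathcal N|\le(3/\alpha)^{K+1}$. Apply (6) to $\Delta=\pm\frac{s_0}{2b}\,x\vee y$ for all $x,y\in\mathcal N$. By Markov's inequality and a union bound, all these likelihood ratios are at most $2K|\mathcal N|^2$ with probability at least $1-1/K$.

Suppose also that $S\succeq s_0I$ and $\|P(x\vee y)\|\le b$. Then $\|S^{-1/2}(P\Delta)S^{-1/2}\|\le1/2$. Since $\log(1+s)\ge s-s^2$ for $|s|\le1/2$,
$$
\log\frac{p_\theta(S+P\Delta)}{p_\theta(S)}\ge\mp\frac{Ns_0}{2b}\,x^\top(PG)y-\frac n8 .
$$
So, with probability tending to one, every pair in the net with $\|P(x\vee y)\|\le b$ satisfies
$$
|x^\top(PG)y|\le Cb\log(3/\alpha).
$$

First take $b=2$ and $\alpha=1/4$. All pairs qualify, so $\|PG\|_{\rm op}\le C'$. Next take $b=5\alpha$. Any pair in the unit ball with $\|P(x\vee y)\|\le\alpha$ has a qualifying pair of nearest net points. Hence, simultaneously for all such pairs,
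$$
|x^\top(PG)y|\le5C\alpha\log(3/\alpha)+2C'\alpha .
$$
Rescale the given random vectors and let $\alpha\to0$. ∎

### 4. Removing the directions a strategy can exploit

Let $U\subset\mathbb R^{K+1}$ be a subspace. Let $f\in U$ minimize $(v-f)^\top S(v-f)$, and define
$$
a=v-f,\qquad u=Sa,\qquad q=a^\top Sa,\qquad w=\operatorname{Proj}_{U^\perp}v,\qquad e=|w|^2 .
$$
The normal equations give $u\perp U$. Hence
$$
q=\langle v,u\rangle=\langle w,u\rangle .
$$
If the columns of $O$ are an orthonormal basis of $U$, then $f=O(O^\top SO)^{-1}O^\top Sv$. So $f,a,u,w$ have norms $O_P(1)$, and they are tame maps when $U$ is known.

**Lemma 6.** *For $0\le\ell\le L$ there is a subspace $U_\ell$, known at time $\ell$ and of dimension $O(\varepsilon^{3/8}K)$, with the following properties.*

1. *It contains the label axis $\mathbf e_{K+1}$ and the posterior mean $\mathbb E[\theta\mid\Phi_\ell]$.*
2. *For every $y\perp U_\ell$, the map $x\mapsto P_{\ell+1}(x\vee y)$ has squared Frobenius norm at most $4\varepsilon K|y|^2$.*
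3. *The associated vectors satisfy $\|P_{\ell+1}(w_\ell\vee u_\ell)\|=o_P(1)$.*

*Proof.* Write $P=P_{\ell+1}$. Let $Q=\sum_iH_i^2$, where the $H_i$ are an orthonormal basis of $\mathcal H_{\ell+1}$. The squared norm in part 2 equals $4y^\top Qy$. Since $\operatorname{Tr}Q\le M\le\varepsilon^2K^2$, at most $\varepsilon K$ eigenvalues of $Q$ exceed $\varepsilon K$. Let $U^{(0)}$ be spanned by their eigenvectors and the two vectors in part 1. Every subspace containing $U^{(0)}$ satisfies parts 1 and 2.

Given $U^{(r)}$ with $r<r_*$, let $w'$ be the projection of $\theta^{(r+1)}$ onto its orthogonal complement. Define $T'x=P(x\vee w')$. Form $U^{(r+1)}$ by adding the top $\lceil\varepsilon^{1/2}K\rceil$ right singular vectors of $T'$. By part 2, each remaining squared singular value is at most
$$
4\varepsilon^{1/2}|w'|^2=O_P(\varepsilon^{1/2}/\nu)=o_P(1). \tag{7}
$$
All these subspaces are known at time $\ell$ and have dimension $O(\varepsilon^{3/8}K)$.

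The associated numbers $q^{(r)}$ are nonincreasing and lie in $[0,v^\top Sv]$, and $\mathbb E\,v^\top Sv=\sigma^2$. So some deterministic $r<r_*$ satisfies $\mathbb E[q^{(r)}-q^{(r+1)}]\le\sigma^2/r_*$. Take $U_\ell=U^{(r)}$, with vectors $a,u,w$, and let $\Pi$ project onto $U^{(r+1)}$. Using $a-\Pi u/\|S\|_{\rm op}$ as a candidate in the minimization for $U^{(r+1)}$ gives
$$
q^{(r)}-q^{(r+1)}\ge|\Pi u|^2/\|S\|_{\rm op}.
$$
Hence $|\Pi u|=o_P(1)$.

Put $H=P(w\vee u)$, so that $\|H\|=O_P(1)$. The vector $g_{r+1}$ is independent of $H$ and $U^{(r)}$. Conditionally on these, $|H(w'-w)|^2$ has mean at most $\|H\|^2/(\nu K)$, so $Hw=Hw'+o_P(1)$. Also $2Hw'=T'^\top H$, so (7) gives $|(I-\Pi)Hw'|=o_P(1)$. Therefore
$$
\|H\|^2=2\langle u,Hw\rangle\le2|\Pi u|\,|Hw|+2|u|\,|(I-\Pi)Hw|=o_P(1).\qquad∎
$$

Parts 2 and 3 also hold with $P_\ell$ in place of $P_{\ell+1}$. We write $f_\ell,a_\ell,u_\ell,q_\ell,w_\ell,e_\ell$ for the objects associated with $U_\ell$. We also set $U_{-1}=0$, for which $q_{-1}=v^\top Sv=\sigma^2+o_P(1)$.

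The best prediction given $\Phi_L$ is $\mathbb E[\theta\mid\Phi_L]^\top x$. By part 1, the loss of the strategy is at least
$$
\mathbb E\big|\theta-\mathbb E[\theta\mid\Phi_L]\big|^2\ge\mathbb E\,e_L. \tag{8}
$$

### 5. The basic identity

Work on the fiber at time $\ell\ge0$, with $P=P_\ell$. Call a linear map *negligible* if its nuclear norm is at most $\varepsilon^cK$ times a tame quantity, for a constant $c>0$. Composition with tame linear maps preserves negligibility, and a negligible endomorphism has trace $o_P(K)$. We need three examples.

- **(N1)** The derivative $Df_j$, for $j\le\ell$. It is tame and has range in $U_j$.
- **(N2)** The map $x\mapsto P(x\vee y)$, for tame $y\perp U_\ell$. It has rank at most $K+1$, and Lemma 6 bounds its Frobenius norm by $2\sqrt{\varepsilon K}|y|$.
- **(N3)** The map $x\mapsto Hx$, when $\|H\|$ is tame. Its nuclear norm is at most $\sqrt{K+1}\,\|H\|\le\varepsilon K\|H\|$.

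**Lemma 7.** *Let $-1\le j\le\ell$. Let $V$ be a subspace known at time $\ell$ and orthogonal to $U_j+U_\ell$. Let $h$ be a tame map into $V$ with $|h|=O_P(1)$ and $\|P(h\vee u_j)\|=o_P(1)$. For $\kappa\in\{0,1\}$ and $x\in V$, put*
$$
A_\kappa x=\big(\kappa x,\ -\sigma^{-2}P^\perp(x\vee u_j)\big).
$$
*Then*
$$
\kappa\Big\langle h,\ \theta+\frac\delta{\sigma^2}Sv\Big\rangle-\frac\delta{\sigma^2}\Big\langle h,\ u_j-\Big(1-\frac{q_j}{\sigma^2}\Big)\theta\Big\rangle=\frac1K\operatorname{Tr}(Dh\circ A_\kappa)+o_P(1). \tag{9}
$$

*Proof.* Drop the index $j$. Since $V\subset\mathbb R^K$, the field $\zeta=A_\kappa h$ is tangent to the fiber. It is tame. It depends on $(\theta,S)$ only through $(h,u)$, so $D\zeta$ has rank $O(K)$ and Lemma 4 applies.

We first compute the gradient term. Since $h\perp U_j$ and $h\in\mathbb R^K$, we have $\langle h,a\rangle=\langle h,v\rangle=\langle h,\theta\rangle$. Using $S^{-1}u=a$ and $\langle v,u\rangle=q$,
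$$
h^\top Gu=\langle h,u\rangle+\Big(\frac q{\sigma^2}-\frac nN\Big)\langle h,\theta\rangle .
$$
Lemma 5 gives $h^\top(PG)u=o_P(1)$. By (5),
$$
\nabla\mathcal A\cdot\zeta=\kappa\Big\langle h,\ K\theta+\frac N{\sigma^2}Sv\Big\rangle-\frac N{\sigma^2}\,h^\top Gu+o_P(K).
$$

For the divergence, put $A'x=(0,-\sigma^{-2}P^\perp(h\vee x))$ for $x\in\mathbb R^{K+1}$. The product rule and cyclicity of the trace give
$$
\operatorname{div}\zeta=\operatorname{Tr}(Dh\circ A_\kappa)+\operatorname{Tr}(Du\circ A').
$$
In a direction $(0,\dot S)$ we have $\dot u=\dot Sa-S\dot f$. By (N1) and (N2), $Du\circ A'$ differs by a negligible map from $x\mapsto-\sigma^{-2}(h\vee x)a$. The trace of this last map is $-\sigma^{-2}(K+2)\langle h,\theta\rangle$.

Substitute these expressions into Lemma 4, use $n+K+2=N$, and divide by $K$. ∎

Define
$$
\lambda_j=1+\frac\delta{\sigma^2}\Big(1-\frac{q_j}{\sigma^2}\Big).
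$$

**Lemma 8.** *We have $\lambda_{-1}=1+o_P(1)$, and $\lambda_\ell=1/F(e_\ell)+o_P(1)$ for $\ell\ge0$.*

*Proof.* The first claim follows from $q_{-1}=\sigma^2+o_P(1)$. For the second, apply Lemma 7 with $j=\ell$, $V=U_\ell^\perp$, $h=w_\ell$ and $\kappa=0$. Its hypothesis holds by part 3 of Lemma 6. On the fiber, $w_\ell$ depends only on $\theta$, so the trace in (9) vanishes. Thus
$$
q_\ell-(1-q_\ell/\sigma^2)\,e_\ell=o_P(1).
$$
Rearranging gives $1-q_\ell/\sigma^2=\sigma^2/(\sigma^2+e_\ell)+o_P(1)$, which is the claim. ∎

### 6. Counting directions

**Proposition 9.** *Fix $J\ge0$ and consider times $-1=\ell_0<\ell_1<\dots<\ell_J<\ell\le L$. Let $1=c_0\ge c_1\ge\dots\ge c_J\ge0$ be constants with $F(e_{\ell_j})\ge c_j-o_P(1)$ for $j\ge1$. Put*
$$
\mu_j=\Big(1-\frac{(\ell-1-\ell_j)d}K\Big)_+\quad(0\le j\le J),\qquad\mu_{-1}=0 .
$$
*Then*
$$
e_\ell\ge\sum_{j=0}^Jc_j(\mu_j-\mu_{j-1})-o_P(1).
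$$

*Proof.* Work on the fiber at time $\ell$. Let $V$ be the orthogonal complement of $U_\ell+\sum_jU_{\ell_j}$, so that $\dim V=K-o(K)$. Define $T_j:V\to\mathcal H_\ell$ by $T_jx=P(x\vee u_{\ell_j})$.

*Step 1: assign directions to the earlier times.* We need smooth substitutes for projections into the kernels of the $T_j$. Set $R_{-1}=I_V$ and, for $0\le j\le J$,
$$
C_j=T_jR_{j-1}T_j^\top,\qquad R_j=R_{j-1}T_j^\top(\rho I+C_j)^{-1}T_jR_{j-1},\qquad B_j=R_{j-1}-R_j .
$$
With $W=T_jR_{j-1}^{1/2}$, we have $R_j=R_{j-1}^{1/2}W^\top(\rho I+WW^\top)^{-1}WR_{j-1}^{1/2}$. So $0\preceq R_j\preceq R_{j-1}$. It follows that $B_j\succeq0$ and $\sum_jB_j\preceq I_V$. Extend each $B_j$ by zero on $V^\perp$.

Since $T_jB_jT_j^\top=\rho\,C_j(\rho I+C_j)^{-1}\preceq\rho I$ and $B_j^2\preceq B_j$,
$$
\|T_jB_j\|_{\rm op}\le\sqrt\rho. \tag{10}
$$

Since $R_{j-1}^2\preceq R_{j-1}$, we have $\operatorname{Tr}R_j\le\operatorname{Tr}[C_j(\rho I+C_j)^{-1}]$. The operator in brackets is at most $I$ and also at most $T_jT_j^\top/\rho$. On the subspace $\mathcal H_{\ell_j+1}$, use the second bound together with part 2 of Lemma 6 for $u_{\ell_j}\perp U_{\ell_j}$. (For $j=0$ this subspace is zero.) On its complement in $\mathcal H_\ell$, which has dimension at most $(\ell-1-\ell_j)d$, use the first bound. This gives
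$$
\operatorname{Tr}R_j\le(\ell-1-\ell_j)d+4\varepsilon K|u_{\ell_j}|^2/\rho .
$$
Therefore the nonnegative numbers $\beta_j=\operatorname{Tr}B_j/K$ satisfy
$$
\beta_0+\dots+\beta_j=\frac{\dim V-\operatorname{Tr}R_j}K\ge\mu_j-o_P(1). \tag{11}
$$

*Step 2: the derivative of $B_j$ is negligible.* The operator $B_j$ is built from the $T_i$ and $T_i^\top$ by boundedly many sums, products and inverses of operators that are at least $\rho I$. Hence it is a tame map.

Let $\psi$ be a tame vector. By the product rule, $\dot B_j\psi$ is a sum of boundedly many terms. Each is a tame operator applied to one of
$$
\dot T_iy=P(y\vee\dot u_{\ell_i}),\qquad \dot T_i^\top H=2\operatorname{Proj}_VH\dot u_{\ell_i},
$$
where $y\in V$ and $H\in\mathcal H_\ell$ have tame norms. By (N2) and (N3), the map from tangent directions to $\dot B_j\psi$ is negligible.

*Step 3: apply the identity twice.* Fix $j$. Write $B,T,\beta$ for $B_j,T_j,\beta_j$, and write $u,f,\lambda$ for the objects at time $\ell_j$. Put $\xi=(\delta/\sigma^2)Sf$. Since $Sv-u=Sf$, the left side of (9) with $\kappa=1$ equals $\langle h,\lambda\theta+\xi\rangle$. By (10), Lemma 7 applies to both $h=B\theta$ and $h=B\xi$.

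For $h=B\theta$, Step 2 gives $\operatorname{Tr}(Dh\circ A_1)=\operatorname{Tr}B+o_P(K)$. Hence
$$
\lambda\,\theta^\top B\theta+\theta^\top B\xi=\beta+o_P(1). \tag{12}
$$

For $h=B\xi$, note that $(x\vee u)f=0$ for $x\in V$, because both $x$ and $u$ are orthogonal to $f$. In the direction $A_1x$ we therefore have $\dot Sf=\sigma^{-2}(Tx)f$. By Step 2 and (N1), $Dh\circ A_1$ differs by a negligible map from $x\mapsto\delta\sigma^{-4}B\big[(Tx)f\big]$. By cyclicity of the trace and (10), the trace of this map is at most $\delta\sigma^{-4}K\sqrt\rho\,|f|=o_P(K)$ in absolute value. Hence
$$
\lambda\,\theta^\top B\xi+\xi^\top B\xi=o_P(1). \tag{13}
$$

Lemma 8 gives $\lambda\ge1-o_P(1)$. Since $B\succeq0$, Eq. (13) implies $\theta^\top B\xi\le o_P(1)$. Then (12) and Lemma 8 give
$$
\theta^\top B_j\theta\ge\beta_j/\lambda_{\ell_j}-o_P(1)\ge c_j\beta_j-o_P(1).
$$

*Step 4: sum.* Since $V\subset U_\ell^\perp$ and $\sum_jB_j\preceq I_V$,
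$$
e_\ell\ge\sum_j\theta^\top B_j\theta\ge\sum_{j=0}^J(c_j-c_{j+1})(\beta_0+\dots+\beta_j)-o_P(1),
$$
where $c_{J+1}=0$. The coefficients $c_j-c_{j+1}$ are nonnegative. Insert (11) and sum by parts again to obtain the claim. ∎

### 7. The lower bound in Theorem 1

By (8) and $e_L\ge0$, it suffices to prove $e_L\ge E_\gamma(t)-o_P(1)$.

**The case $\gamma>0$.** Here $L$ is eventually constant and $t=L\gamma$. We show $e_\ell\ge E_\gamma(\ell\gamma)-o_P(1)$ by induction on $\ell\ge0$. Apply Proposition 9 with the times $-1,0,\dots,\ell-1$. Assign the constant $F(E_\gamma(i\gamma))$ to time $i\ge0$. These constants are nonincreasing, and the induction hypothesis makes them admissible.

In the limit, time $-1$ receives weight $(1-\ell\gamma)_+$. Time $i\ge0$ receives the length of $[i\gamma,(i+1)\gamma]\cap[\ell\gamma-1,\infty)$. The resulting sum is the right side of (1) at $\ell\gamma$, which completes the induction.

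**The case $\gamma=0$.** Here $L\to\infty$. Fix an integer $m>t$ and put
$$
b=t/m,\qquad \tau_k=\lfloor kL/m\rfloor,\qquad \omega_k=2b(1+b)^k .
$$
We show $e_{\tau_k}\ge E_0(kb)-\omega_k-o_P(1)$ by induction on $k=1,\dots,m$. Apply Proposition 9 at $\ell=\tau_k$, with the times $-1,\tau_1,\dots,\tau_{k-1}$ and the constants
$$
c_j=\big(F(E_0(jb))-\omega_j\big)_+\qquad(1\le j<k).
$$
These are nonincreasing. They are admissible because $F$ is increasing and $1$-Lipschitz.

In the limit, time $-1$ receives weight $(1-kb)_+$. Time $\tau_j$ receives the length of $[(j-1)b,jb]\cap[kb-1,\infty)$. The resulting sum falls short of the right side of (1) at $kb$ in three ways:

- It omits the last interval $[(k-1)b,kb]$, which costs at most $b$.
- It evaluates the $1$-Lipschitz function $F\circ E_0$ at right endpoints, which costs at most $b$.
- It subtracts the errors $\omega_j$, which costs at most $b\sum_{j=0}^{k-1}\omega_j$.

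The total is at most $2b+b\sum_{j=0}^{k-1}\omega_j=\omega_k$, which completes the induction. At $k=m$ we obtain
$$
e_L\ge E_0(t)-\frac{2t}{m}\exp(t)-o_P(1).
$$
Since $m$ is arbitrary, the lower bound follows. Together with Section IV A, this proves Theorem 1. ∎
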